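# THE FEASIBLE SET OF A SEMILINEAR ELLIPTIC CONTROL PROBLEM WITH CONTROL BOUNDS AND FINITELY MANY POINTWISE STATE CONSTRAINTS CAN HAVE ANY FINITE HOMOTOPY TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $-\Delta y+f(y)=u$ in a bounded $C^{1,1}$ domain of $\mathbb R^2$ or $\mathbb R^3$, with constant bounds on the control and finitely many constraints $y(x_j)=\sigma_j$. The domain, the bounds and the nondecreasing function $f\in C^{2,1}_{loc}$ are fixed; only the points and the levels are chosen. We prove that, unless $f$ is affine on the range of the states, the feasible set can be given the homotopy type of any finite simplicial complex. This is stable under perturbation of the constraints, and Robinson's condition holds at every feasible control. For the quadratic tracking functional, the number of local solutions is therefore unbounded. We also construct Lipschitz local solutions, with unique Lagrange multipliers, that are far from optimal. For $f(y)=\lambda y^3$, $|u|\le1$, zero target and constraints depending on $\lambda>0$, their excess cost does not tend to zero with $\lambda$.

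**Mathematics Subject Classification.** 49K20, 35J61, 90C26.

## 1. Introduction

This paper concerns the global structure of a semilinear elliptic control problem with bounds on the control and finitely many pointwise equality constraints on the state. Its local theory is due to Casas [2]. He showed that controls satisfying the first order conditions are Lipschitz, deduced a constraint qualification from unique continuation, and proved second order conditions with a minimal gap. See [3] for integral state constraints and [4] for a survey.

Second order conditions are needed because the problem is not convex, and it is natural to ask how much they leave undecided. Is the feasible set connected? Is the number of local solutions limited by the equation and the cost? If the nonlinearity is weak, is a local solution at least nearly optimal? The regularity found in [2] suggests a tame picture. So does the fact that, in terms of the state, the constraints are linear.

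We show that the three answers are negative for every nonlinearity that is not affine on the range of the states. By choosing only the points and the levels, one can give the feasible set any finite homotopy type (Theorem 2.2). The same is then true for the classical two-sided constraint $y_a\le y\le y_b$ with smooth bounds (Corollary 5.1). One can also produce a regular local solution that costs almost as much as a bang-bang control, while a much cheaper control is feasible (Theorem 2.3). The size of this gap does not involve the size of $f''$.

The closest earlier results concern nonuniqueness caused by the cost functional. Pighin [12] constructed targets for which a semilinear problem without state constraints has two global minimizers, or a local minimizer that is not global. Christof and Hafemeyer [5] proved nonuniqueness for general non-affine control-to-state maps and suitable desired states and controls. Here the cost is given in advance, and the multiplicity comes from the feasible set.

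In the opposite direction, Ahmad Ali, Deckelnick and Hinze [1] proved, in two dimensions and under a structural condition on $f$, that a stationary point is a global minimum if its adjoint state is small enough. Our results show that with equality constraints such a condition cannot be replaced by smallness of $f''$ and of the target, uniformly in the constraints. For ordinary differential equations, the homotopy type of the set of controls with a prescribed endpoint is studied, for instance, in [7]. The model for a statement like Theorem 2.2 is Mnëv's universality theorem [11], although the methods are unrelated. We know of no earlier result of this kind in the control of partial differential equations.

The mechanism is the following. Point constraints cut a row of thin cells out of the domain. In each cell a combination of Green functions decays very fast, and the corresponding combination of constraints is placed close to the edge of what bounded controls can reach. This freezes the control in the middle of the cell, but finitely many harmonic modes, excited from the ends, remain free. The linearized constraints do not see these modes. The term $f''$ does, and it imposes one quadratic inequality on their amplitudes in each cell.

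We treat the Laplacian in dimensions two and three, with $f$ independent of $x$ and constant control bounds. The number of points depends on $f$ and on the object to be realized, and we do not estimate it.

Section 2 states the problem and the main results. Section 3 studies Green potentials in a cylinder, and Section 4 uses them to encode quadratic inequalities as state constraints. The main theorems are proved in Sections 5 and 6.

## 2. The control problem

Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, be a bounded connected open set with $C^{1,1}$ boundary $\Gamma$. Given real numbers $\alpha<\beta$, let $U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}$. We call $u$ *strictly admissible* if $\alpha+c\le u\le\beta-c$ for some $c>0$. The state $y_u$ solves
$$
\mathcal E(y):=-\Delta y+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}
$$
For $y_d\in L^\infty(\Omega)$, $N>0$, distinct points $x_j\in\Omega$ and levels $\sigma_j\in\mathbb R$, we consider
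$$
(\mathrm P)\quad\begin{cases}\min J(u)=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2+\frac N2\|u\|^2_{L^2(\Omega)},\\[1mm] u\in\mathcal F=\{u\in U_{ad}: y_u(x_j)=\sigma_j,\ 1\le j\le m\}.\end{cases}
$$
Local solutions are understood in the sense of $L^2(\Omega)$. We use two assumptions.

**(A1)** $f\in C^2(\mathbb R)$, $f'\ge0$, and $f''$ is locally Lipschitz.

**(A2)** $f$ is not affine on the interval $I=\{y_u(x):u\in U_{ad},\ x\in\Omega\}$.

The following consequences of (A1) are standard; see [2, 3]. The state belongs to $W^{2,p}(\Omega)$ for all $p<\infty$. The map $u\mapsto y_u$ is a homeomorphism from $U_{ad}$, with the weak topology of $L^2(\Omega)$, onto a compact set $Y\subset C(\bar\Omega)$. It is of class $C^2$ on $L^\infty(\Omega)$, and its derivative in the direction $h$ is the solution $z_h\in H_0^1(\Omega)$ of $-\Delta z+f'(y_u)z=h$.

The map $h\mapsto(z_h(x_j))_j$ is onto $\mathbb R^m$. Hence Robinson's condition [13] holds at $u\in\mathcal F$ if
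$$
z_{v-u}(x_j)=0\quad(1\le j\le m)\quad\text{for some strictly admissible }v. \tag{2.2}
$$
Let $\mathcal L(u,\lambda)=J(u)+\sum_j\lambda_j(y_u(x_j)-\sigma_j)$. By [14], a local solution $\bar u$ satisfying (2.2) has a multiplier $\bar\lambda$ with
$$
\partial_u\mathcal L(\bar u,\bar\lambda)(u-\bar u)\ge0\qquad\forall u\in U_{ad}. \tag{2.3}
$$
The critical cone $C_{\bar u}$ consists of the $h\in L^2(\Omega)$ such that $z_h(x_j)=0$ for all $j$, $\partial_u\mathcal L(\bar u,\bar\lambda)h=0$, $h\ge0$ where $\bar u=\alpha$, and $h\le0$ where $\bar u=\beta$. We recall the local theory from Theorems 3.1, 3.3, 3.4, 4.1 and 4.2 of [2].

**Theorem 2.1** (Casas). *Assume (A1). Let $\bar u\in\mathcal F$ satisfy (2.3) and be different from the constants $\alpha$ and $\beta$. Then $\bar u$ is Lipschitz and $\bar\lambda$ is unique. If $\bar u$ is a local solution, then*
$$
\partial_u^2\mathcal L(\bar u,\bar\lambda)h^2\ge0\qquad\forall h\in C_{\bar u}. \tag{2.4}
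$$
*If (2.4) holds strictly for $h\ne0$, then $J(u)\ge J(\bar u)+c\|u-\bar u\|_{L^2}^2$, with some $c>0$, for all $u\in\mathcal F$ near $\bar u$ in $L^\infty(\Omega)$.*

Our main results are the next two theorems.

**Theorem 2.2.** *Assume (A1) and (A2), and let $K$ be a nonempty finite simplicial complex. There exist $m$, points $x_j$ and levels $\sigma_j$ with the following properties.*

1. *$\mathcal F$ is homotopy equivalent to $K$, for each $L^p$ norm, $1\le p\le\infty$, and for the weak topology of $L^2(\Omega)$.*
2. *Every $u\in\mathcal F$ satisfies (2.2).*
3. *Both properties persist under all sufficiently small perturbations of the points and levels.*

**Theorem 2.3.** *Assume (A1). Let $u^*\in U_{ad}$ satisfy $f''(y_{u^*})\not\equiv0$, and let $\delta>0$. There exist $m$, points $x_j$ and levels $\sigma_j$ for which (P) has a feasible control $u_0$ and a local solution $\bar u$ with*
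$$
J(u_0)<J(u^*)+\delta,\qquad J(\bar u)>J(u^*)+\frac N2\int_\Omega(\beta-u^*)(u^*-\alpha)\,dx-\delta. \tag{2.5}
$$
*The control $\bar u$ is Lipschitz, satisfies (2.3) with a unique multiplier, and satisfies (2.4). For every $c>0$, it satisfies the sufficient condition of Theorem 2.1 for the cost $J(u)+\frac c2\|y_u-y_{\bar u}\|_{L^2}^2$.*

**Remark 2.1.** Take $f(y)=\lambda y^3$, $\beta=-\alpha=1$, $y_d=0$, and let $u^*$ be a small positive constant. For every $\lambda>0$ and $\delta>0$ we obtain a problem with optimal value below $\delta$ and a local solution of cost above $N|\Omega|/2-\delta$. For $\lambda=0$ the problem is strictly convex.

**Corollary 2.1.** *Assume (A1) and fix $J$. The following statements are equivalent.*

*(a) $f$ is affine on $I$.*

*(b) For every choice of the constraints, $\mathcal F$ is connected or empty.*

*(c) For every choice of the constraints, each local solution is global.*

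*(d) The number of local solutions is bounded independently of the constraints.*

*Proof.* Under (a), $u\mapsto y_u$ is affine on $U_{ad}$, so $\mathcal F$ is convex and $J$ is strictly convex on it. This gives (b)–(d).

Otherwise (A2) holds. Apply Theorem 2.2 with $K$ consisting of $k$ points. Then $\mathcal F$ is a disjoint union of $k$ nonempty weakly compact sets, and a minimizer of $J$ on any of them is a local solution. Thus (b) and (d) fail. Theorem 2.3, with $u^*$ strictly admissible and $\delta$ small, shows that (c) fails. □

**Remark 2.2.** Without control bounds, the feasible states form an affine space. With only one-sided constraints $y_u(x_j)\le\sigma_j$, a nonempty feasible set is star-shaped about the constant $\alpha$, by the comparison principle. So Theorem 2.2 fails in both cases.

## 3. Potentials in a cylinder

Fix an integer $d\ge2$. Let $D=(0,\pi)$ if $n=2$, and $D=(0,\pi)\times(0,\pi/\nu)$ if $n=3$. Points of the cylinder $Z=D\times\mathbb R$ are written $\xi=(s,\eta)$, and the words *even* and *odd* refer to $\eta$. Let $\kappa_1^2\le\kappa_2^2\le\cdots$ be the Dirichlet eigenvalues of $D$, with eigenfunctions $\psi_k$ that are products of sines.

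For $n=2$ we have $\psi_i=\sin is$ and $\kappa_i=i$. For $n=3$ we take $\nu\ge1$ so large that

- $\psi_i=\sin(is_1)\sin(\nu s_2)$ for $i\le d$, and $\kappa_d<\kappa_{d+1}$;
- the sums $\kappa_i+\kappa_j$, $i\le j\le d$, are distinct and exceed $\kappa_d-\kappa_1$.

This is possible because $\sqrt{i^2+\nu^2}=\nu+i^2/(2\nu)-i^4/(8\nu^3)+O(\nu^{-5})$. For $t\in\mathbb R^d$ we define the entire harmonic function
$$
\zeta_t(s,\eta)=\sum_{i=1}^dt_i\,\psi_i(s)\sinh\kappa_i\eta .
$$

For $\gamma\ge0$ let $\mathbf L_\gamma=\{F:e^{-\gamma|\eta|}F\in L^2(Z)\}$. Let $\mathbf H_\gamma$ be the space of functions that vanish on $\partial Z$ and have their derivatives of order at most two in $\mathbf L_\gamma$. The next lemma is an elementary case of the classical weighted theory [9].

**Lemma 3.1.** *Let $\gamma\ge0$ differ from all $\kappa_k$. The harmonic functions in $\mathbf H_\gamma$ are spanned by $\psi_k\cosh\kappa_k\eta$ and $\psi_k\sinh\kappa_k\eta$ with $\kappa_k<\gamma$. For small $V\in L^\infty(Z)$, the operator $-\Delta+V:\mathbf H_\gamma\to\mathbf L_\gamma$ has a bounded right inverse $\mathcal G_\gamma^V$, which is Lipschitz in $V$ and preserves parity when $V$ is even. Moreover,*
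$$
|w|\le C\|w\|_{\mathbf H_\gamma}e^{\gamma|\eta|},\qquad|\nabla w|\le C\big(\|w\|_{\mathbf H_\gamma}+\|e^{-\gamma|\eta|}\Delta w\|_\infty\big)e^{\gamma|\eta|}. \tag{3.1}
$$

*Proof.* Expansion in the $\psi_k$ turns $-\Delta w=F$ into $-w_k''+\kappa_k^2w_k=F_k$, which gives the first claim. If $\kappa_k>\gamma$, solve this equation by convolution with $e^{-\kappa_k|\eta|}/(2\kappa_k)$. If $\kappa_k<\gamma$, solve it with $w_k(0)=w_k'(0)=0$. Young's inequality bounds these solution operators in the weighted norm, uniformly in $k$.

Odd reflection across the faces of $Z$ and interior estimates give the bound in $\mathbf H_\gamma$ and (3.1). This defines $\mathcal G^0_\gamma$, and we put $\mathcal G_\gamma^V=\mathcal G_\gamma^0(1+V\mathcal G_\gamma^0)^{-1}$. □

In the rest of this section $\gamma>2\kappa_d$ is fixed and differs from all $\kappa_k$. Let $\mathcal S=\operatorname{span}\{\psi_k:\kappa_k<\gamma\}$, and choose $X_0\subset D$ such that restriction is a bijection from $\mathcal S$ to $\mathbb R^{X_0}$. Let $G_a$ be the Green function of $Z$ with pole $(a,0)$. For a finite set $X$ with $X_0\subset X\subset D$, put
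$$
\mathcal P(X)=\Big\{\varphi=\sum_{a\in X}\mu_aG_a:\ \sum_{a\in X}\mu_a\psi(a)=0\ \ \forall\psi\in\mathcal S\Big\}.
$$

**Lemma 3.2.** *Let $\varphi=\sum\mu_aG_a\in\mathcal P(X)$. For every small even $V\in L^\infty(Z)$ there is an even function $\varphi^V$, with $\varphi^0=\varphi$, such that $V\mapsto e^{\gamma|\eta|}\varphi^V\in L^2(Z)$ is Lipschitz and*
$$
\int_Z\varphi^V(-\Delta+V)w\,d\xi=\sum_{a\in X}\mu_aw(a,0) \tag{3.2}
$$
*for all $w\in\mathbf H_\gamma$ vanishing on $X_0\times\{0\}$. If $V=0$, then (3.2) holds for all $w\in\mathbf H_\gamma$. For small $r$, uniformly in $V$,*
$$
\int_{\{\operatorname{dist}(s,\partial D)<r\}}|\varphi^V|\,d\xi\le Cr^2. \tag{3.3}
$$

*Proof.* The right-hand side of (3.2) vanishes on the harmonic functions of $\mathbf H_\gamma$. It is therefore a bounded functional of $F=-\Delta w\in\mathbf L_\gamma$, and for compactly supported $F$ it equals $\int\varphi F$. This settles the case $V=0$.

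By Lemma 3.1, $-\Delta$ is an isomorphism from the even functions of $\mathbf H_\gamma$ vanishing on $X_0\times\{0\}$ onto the even functions of $\mathbf L_\gamma$. The same is true of $-\Delta+V$ for small even $V$, and Riesz's theorem gives $\varphi^V$. For odd $w$, both sides of (3.2) are zero.

By (3.2), the odd reflection of $\varphi^V$ across the faces solves $(-\Delta+V)\varphi^V=0$ near $\partial Z$, with $V$ reflected evenly. Interior estimates give $|\varphi^V|\le C\operatorname{dist}(s,\partial D)e^{-\gamma|\eta|}$ there, whence (3.3). □

We now determine which quadratic forms $t\mapsto\int_Z\varphi\zeta_t^2$ are available. For $t,g\in\mathbb R^d$ let
$$
p_t(r)=\sum_{i=1}^dt_i\frac{\sin ir}{i},\qquad W_g(t)=\int_0^\pi(p_t'p_g-p_tp_g')^2\,dr .
$$
For $g\ne0$ the form $W_g$ is nonnegative and its kernel is $\mathbb Rg$, since two analytic functions with zero Wronskian are proportional.

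Let $\mathcal I\psi=\sum_{a'\in X_0}\psi(a')\ell_{a'}$ denote interpolation by $\mathcal S$ at $X_0$, and put $\varphi_a=G_a-\sum_{a'}\ell_{a'}(a)G_{a'}$. The functions $\varphi_a$, $a\in X$, span $\mathcal P(X)$. For $\eta\neq0$,
$$
\varphi_a(s,\eta)=\sum_{\kappa_k>\gamma}(\psi_k-\mathcal I\psi_k)(a)\,\frac{\psi_k(s)e^{-\kappa_k|\eta|}}{2\kappa_k\|\psi_k\|_{L^2}^2}, \tag{3.4}
$$
and consequently
$$
\int_D\varphi_a(s,\eta)\psi_k(a)\,da=\frac{\psi_k(s)e^{-\kappa_k|\eta|}}{2\kappa_k}\qquad(\kappa_k>\gamma). \tag{3.5}
$$

**Lemma 3.3.** *There is a finite set $X$ such that every $W_g$ has the form $t\mapsto\int_Z\varphi\zeta_t^2$ with $\varphi\in\mathcal P(X)$.*

*Proof.* Let $\mathcal Q$ be the span of the forms $\int\varphi_a\zeta_t^2$, $a\in D$. Finitely many points $a$ suffice to span it. The functions $e^{\gamma|\eta|}\varphi_a$ are bounded in $L^2(Z)$, by (3.1) and (3.2). So (3.5) and Fubini's theorem show that $\mathcal Q$ contains
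$$
M_k(t)=\int_0^\infty\!\!\int_D\psi_ke^{-\kappa_k\eta}\zeta_t^2\,ds\,d\eta\qquad(\kappa_k>\gamma).
$$
Write $\Lambda(\lambda;a,b)=(\lambda^2-(a+b)^2)^{-1}-(\lambda^2-(a-b)^2)^{-1}$. For $\lambda>a+b$ and $k>i+j$,
$$
\int_0^\infty e^{-\lambda\eta}\sinh a\eta\,\sinh b\eta\,d\eta=\frac\lambda2\Lambda(\lambda;a,b),
$$
$$
\int_0^\pi\sin kr\,\sin ir\,\sin jr\,dr=\begin{cases}-k\Lambda(k;i,j)&\text{if }i+j+k\text{ is odd},\\0&\text{otherwise.}\end{cases}
$$

Let $n=2$. Define forms $A_l,B_l$ by $(p_t')^2=\sum_{l=0}^{2d}A_l(t)\cos lr$ and $p_t^2=\sum_{l=0}^{2d}B_l(t)\cos lr$. Since
$$
\Lambda(k;i,j)^2=\frac1{(k^2-(i+j)^2)^2}+\frac1{(k^2-(i-j)^2)^2}-\frac{\Lambda(k;i,j)}{2ij},
$$
we obtain
$$
M_k=-\frac{k^2}2\sum_{l+k\text{ odd}}\Big(\frac{2A_l}{(k^2-l^2)^2}+\frac{B_l}{k^2-l^2}\Big).
$$
These rational functions of $k^2$ are linearly independent on every infinite set. Using both parities of $k$, we find $A_l,B_l\in\mathcal Q$ for all $l$. An integration by parts gives
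$$
W_g(t)=\int_0^\pi\Big[p_g^2\,(p_t')^2+\big(2(p_g')^2+p_gp_g''\big)p_t^2\Big]dr,
$$
so $W_g\in\mathcal Q$.

Let $n=3$. Use the eigenfunction $\sin(ks_1)\sin(l\nu s_2)$ with $k>2d$ and $l$ odd and large, and put $\lambda^2=k^2+l^2\nu^2$. The corresponding form is a nonzero multiple of
$$
\sum_{i+j+k\text{ odd}}t_it_j\,\Lambda(k;i,j)\,\Lambda(\lambda;\kappa_i,\kappa_j).
$$
Fix $k$ and let $l$ vary. Then the coefficient of $(\lambda^2-(\kappa_i+\kappa_j)^2)^{-1}$ belongs to $\mathcal Q$. By the choice of $\nu$, it is a nonzero multiple of $t_it_j$ when $i+j+k$ is odd. Hence $\mathcal Q$ contains all quadratic forms. □

We call $\varphi\in\mathcal P(X)$ *rigid* if
$$
\int_Z|\varphi|^{-1/2}e^{-(\gamma+3)|\eta|/2}\,d\xi<\infty \tag{3.6}
$$
and
$$
\tilde\varphi\in\operatorname{span}\{G_a:a\in X\},\quad\varphi\tilde\varphi\ge0\quad\Longrightarrow\quad\tilde\varphi\in\mathbb R\varphi. \tag{3.7}
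$$

**Lemma 3.4.** *The finite set $X$ of Lemma 3.3 can be enlarged so that the rigid potentials are dense in $\mathcal P(X)$.*

*Proof.* (1) We first enlarge $X$ so that
$$
\max_{a\in X}|\varphi_a(s,\eta)|\ge c\,\psi_1(s)e^{-(\gamma+2)|\eta|}\quad\text{in }Z. \tag{3.8}
$$
For a suitable $k$, the eigenfunctions $\sin ks_1$ and $\sin(k+1)s_1$, multiplied by $\sin\nu s_2$ if $n=3$, have frequencies in $(\gamma,\gamma+2]$. Their quotients by $\psi_1$ have no common zero in $\bar D$.

The functions $\psi_k-\mathcal I\psi_k$ in (3.4) are linearly independent, and $|\psi_k|\le C\kappa_k^2\psi_1$. So each of the two decaying modes just chosen is a finite combination of the $\varphi_a$, up to an error $O(\psi_1e^{-(\gamma+3)|\eta|})$. This gives (3.8) for large $|\eta|$.

By odd reflection, $\varphi_a/\psi_1$ is continuous on $\bar Z$ away from its poles. By compactness, it remains to find for each $\xi=(s,\eta)\in\bar Z$ a point $a$ such that $\varphi_a/\psi_1$ is nonzero or has a pole at $\xi$.

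- If $\eta\ne0$, this follows from (3.5) and the choice of the two modes.
- If $\eta=0$ and $s\in D$, some $\varphi_a$ has a pole at $\xi$.
- If $\eta=0$ and $s\in\partial D$, let $a\to s$ along the inner normal, or along the bisector at a corner. By the method of images, $(G_a/\psi_1)(\xi)\to\infty$, while the other terms of $\varphi_a/\psi_1$ stay bounded.

(2) By (3.8), the integral of $|\varphi(\xi)|^{-1/2}$ over $\varphi$ in the unit ball of $\mathcal P(X)$ is at most $C\psi_1(s)^{-1/2}e^{(\gamma+2)|\eta|/2}$. Since $\psi_1^{-1/2}\in L^1(D)$, Fubini's theorem gives (3.6) for almost every $\varphi$. It now suffices to prove that every nonempty open set $O\subset\mathcal P(X)\setminus\{0\}$ contains a nonempty open set on which (3.7) holds.

(3) Let $\varphi\ne0$ and $\tilde\varphi\ne0$ be as in the hypothesis of (3.7). As $\eta\to\infty$, their leading terms are two eigenfunctions of $D$ multiplied by exponentials. The product of these eigenfunctions is nonnegative and nonzero almost everywhere. They are therefore not orthogonal, and have the same eigenvalue. Hence $\tilde\varphi$ contains no mode from $\mathcal S$, that is, $\tilde\varphi\in\mathcal P(X)$.

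(4) An element of $O$ is orthogonal to $\psi_1$ on each cross-section, so it changes sign in $D\times(0,\infty)$. By Hopf's lemma, applied in a ball touching its nodal set, it has a zero there with nonzero gradient. After shrinking $O$, the implicit function theorem gives a smooth map $\xi(\varphi,r)$, with $r$ in a ball of $\mathbb R^{n-1}$, that parametrizes a regular piece of the nodal set of each $\varphi\in O$. Put
$$
\mathcal K(\varphi)=\{\tilde\varphi\in\mathcal P(X):\tilde\varphi(\xi(\varphi,r))=0\ \ \forall r\}.
$$
By (3), every $\tilde\varphi$ in the hypothesis of (3.7) belongs to $\mathcal K(\varphi)$.

Near a point where its dimension is minimal, $\mathcal K(\varphi)$ is the kernel of finitely many independent evaluations, so it depends smoothly on $\varphi$. Fix $\varphi$ in such a neighborhood and $\tilde\varphi\in\mathcal K(\varphi)$. Extend $\tilde\varphi$ to a smooth local section of $\mathcal K$, and let $A:\mathcal P(X)\to\mathcal P(X)$ be its derivative at $\varphi$.

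At $\xi=\xi(\varphi,r)$ we have $\nabla\tilde\varphi=\lambda(r)\nabla\varphi$, with $\lambda$ continuous. Differentiating the two vanishing conditions in a direction $\chi\in\mathcal P(X)$ gives
$$
\chi(\xi)+\nabla\varphi\cdot\dot\xi=0,\qquad(A\chi)(\xi)+\nabla\tilde\varphi\cdot\dot\xi=0 .
$$
Thus $(A\chi)(\xi)=\lambda(r)\chi(\xi)$ for all $\chi$. Evaluation at $\xi$ is a nonzero functional by (3.8), so $\lambda(r)$ is an eigenvalue of $A$. Hence $\lambda$ is constant. The harmonic function $\tilde\varphi-\lambda\varphi$ then has zero Cauchy data on a hypersurface, and it vanishes. □

From now on $X$ is as in Lemma 3.4. Let $\xi^*=(s^*,1)$, where $s^*$ is the center of $D$, and put
$$
\Pi=\{t\in\mathbb R^d:\zeta_t(\xi^*)=1\},\qquad\Pi_0=\{t\in\mathbb R^d:\zeta_t(\xi^*)=0\}.
$$
For $g,t\in\Pi$ we have $W_g(t)=W_g(t-g)$, and $W_g$ is positive definite on $\Pi_0$.

## 4. Quadratic inequalities as state constraints

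In this section the state is prescribed on an infinite set, which is reduced to a finite one in Section 5. By an affine change of $u$ and a scaling of $y$, we assume $\beta=-\alpha=1$.

### 4.1. The reference state

Let $u^*\in U_{ad}$ have a state $y^*$ with $f''(y^*(x_0))\ne0$ for some $x_0\in\Omega$. After an arbitrarily small change of $u^*$ in $L^2(\Omega)$ and a rigid motion, we may assume that $x_0=0$ and, for some $c_0>0$,
$$
\|u^*\|_\infty\le1-2c_0,\qquad b:=\tfrac12f''(y^*(0))\ne0,\qquad y^*\text{ is even in }x_n\text{ in a ball }B\Subset\Omega\text{ centered at }0. \tag{4.1}
$$
To see this, first make $u^*$ smooth and strictly admissible, so that $y^*\in C^2(\Omega)$, and rotate so that $\partial_ny^*(0)=0$. The odd part $y^o$ of $y^*$ satisfies $|y^o|\le C|x|^2$, $|\nabla y^o|\le C|x|$ and $\Delta y^o(0)=0$. Take a cutoff $\chi$, equal to one near $0$, with small support and with $|x||\nabla\chi|+|x|^2|\Delta\chi|$ small. A slowly varying function of $\log|x|$ will do. Replacing $y^*$ by $y^*-\chi y^o$ changes the control arbitrarily little in $L^\infty(\Omega)$.

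Fix numbers $\kappa_d<\kappa'<\kappa<\kappa_{d+1}$, $\vartheta\in(\kappa'/\kappa,1)$ and $\gamma>\gamma_1>2\kappa$, with $\gamma$ and $\gamma_1$ different from all $\kappa_k$. For a large parameter $R$ put
$$
\tau=e^{-\kappa'R},\qquad\omega=e^{-\gamma R},\qquad\varepsilon=(\omega/\tau^2)^{1/4}.
$$
All limits below refer to $R\to\infty$. We take $\gamma$ so large that
$$
\varepsilon e^{\gamma_1R}\to0,\qquad\varepsilon^4e^{(\gamma+3)\vartheta R}+\varepsilon^2e^{3R}=o(\tau^6). \tag{4.2}
$$
This is possible because $\vartheta<1$. In particular $\varepsilon=o(\tau^2)$ and $\varepsilon^5=o(\omega)$.

With this $\gamma$, let $\varphi_l=\sum_a\mu_{l,a}G_a\in\mathcal P(X)$, $1\le l\le L$, be rigid potentials. For $c\in\mathbb R^L$ put
$$
Q_l(t)=-b\int_Z\varphi_l\zeta_t^2\,d\xi,\qquad q_l=Q_l+c_l. \tag{4.3}
$$
We assume that $Q_1$ is negative definite on $\Pi_0$.

Let $\Theta_1$ be the identity, and let $\Theta_{l+1}$ be $\Theta_l$ followed by the reflection in $\{s_1=l\pi\}$. The cells $Z_l=\Theta_lZ$ are adjacent, and $\zeta_t\circ\Theta_l=(-1)^{l-1}\zeta_t$. Define
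$$
Z'=\{\xi\in Z:\operatorname{dist}(s,\partial D)>\varepsilon^{5/2},\ |\eta|<R\},\qquad Z_l'=\Theta_lZ',
$$
$$
\mathcal B=(-1,L\pi+1)\times(-1,\pi+1)^{n-2}\times(-R-1,R+1).
$$
We use the scaling $x=\varepsilon\xi$, under which $\mathcal B$ shrinks to the origin.

For a continuous function $y$, put $V_0=\varepsilon^2f'(y(0))$ and define on $Z$
$$
V_l(\xi)=\begin{cases}\varepsilon^2f'(y(\varepsilon\Theta_l\xi))&\text{if }|\eta|<R+1,\\V_0&\text{otherwise,}\end{cases}\qquad S_l=\mathbf 1_{Z'}\operatorname{Proj}_{[-1,1]}\big(\omega^{-2}\varphi_l^{V_l}\big). \tag{4.4}
$$

**Lemma 4.1.** *For large $R$ there is $\bar y\in Y$, even in $x_n$ on $\varepsilon\mathcal B$, such that $\bar y\to y^*$ in $C^1(\bar\Omega)$ and, with $y=\bar y$ in (4.4),*
$$
\mathcal E(\bar y)(\varepsilon\Theta_l\xi)=S_l(\xi)\ \text{ for }\xi\in Z',\qquad\mathcal E(\bar y)=u^*+o(1)\ \text{ uniformly outside }\textstyle\bigcup_l\varepsilon Z_l'.
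$$

*Proof.* Consider the functions $y\in C(\bar B)$ that are even in $x_n$ and satisfy $|y-y^*|\le1$. For such $y$, the $V_l$ are even and $O(\varepsilon^2)$. Let $\hat u$ be given by $S_l$ on $\varepsilon Z_l'$ and by $u^*$ elsewhere, and solve $\mathcal E(\hat y)=\hat u$ in $B$ with $\hat y=y^*$ on $\partial B$.

By uniqueness $\hat y$ is even. Since $\hat u-u^*$ is bounded and supported in a set of measure $O(\varepsilon^nR)$, we have $\hat y\to y^*$ in $W^{2,p}(B)$ for all $p<\infty$, uniformly in $y$. By Lemma 3.2, $y\mapsto\hat y$ is thus a continuous compact self-map for large $R$. Schauder's theorem gives a fixed point $\hat y$.

Take $\bar y=y^*+\chi(\hat y-y^*)$, where $\chi\in C_c^\infty(B)$ is fixed and equals one near $0$. Outside $\bigcup_l\varepsilon Z_l'$ we have $\Delta(\hat y-y^*)=f(\hat y)-f(y^*)=o(1)$, which gives the last claim. □

From now on $V_l$ and $S_l$ refer to $\bar y$. We have
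$$
\|V_l\|_\infty\le C\varepsilon^2,\qquad\|V_l-V_0\|_\infty\le C\varepsilon^3R,\qquad\|e^{\gamma|\eta|}(\varphi_l^{V_l}-\varphi_l)\|_{L^2}\le C\varepsilon^2. \tag{4.5}
$$
Since $\varphi_l\neq0$ almost everywhere, $S_l\to\operatorname{sgn}\varphi_l$ in measure on bounded sets.

### 4.2. The constraints

For a state $y$ put $z(\xi)=\varepsilon^{-2}(y-\bar y)(\varepsilon\xi)$, extended by zero, and $z_l=z\circ\Theta_l$. Choose $a_l\in X\setminus X_0$ with $\mu_{l,a_l}\ne0$. Let $Y_c$ be the set of $y\in Y$ such that
$$
\begin{cases}z=0\ \text{ outside }\mathcal B\text{ and on every }\partial Z_l,\qquad z(\xi^*)=\tau,\\ z_l(a,0)=0\ \ (a\in X\setminus\{a_l\}),\qquad\mu_{l,a_l}\,z_l(a_l,0)=-\omega c_l.\end{cases} \tag{4.6}
$$
These conditions prescribe the values of $y$ on a set $E\subset\Omega$ that does not depend on $c$.

Let $t(y)$ be the orthogonal projection onto $\Pi$ of the vector $t\in\mathbb R^d$ that minimizes $\|z-\tau\zeta_t\|_{L^2(D\times(-1,1))}$. It is a continuous affine function of $y$.

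**Proposition 4.1.** *Uniformly for $c$ in a bounded set and $y\in Y_c$, the quantities $\|z\|_\infty$ and $|t(y)|$ stay bounded, and*
$$
q_l(t(y))\ge-o(1)\quad(1\le l\le L),\qquad z=\tau\big(\zeta_{t(y)}+o(1)e^{\kappa|\eta|}\big)\ \text{ in }\textstyle\bigcup_lZ_l. \tag{4.7}
$$

*Proof.* (1) The function $\Delta z$ is bounded, $z=0$ on $\partial\mathcal B$, and $\mathcal B$ has bounded width. So $|z|\le C$ by the maximum principle. Let $h_l(\xi)=(\mathcal E(y)-\mathcal E(\bar y))(\varepsilon\Theta_l\xi)$, extended by zero. Then $|h_l|\le2$, and by Taylor's formula
$$
h_l=(-\Delta+V_l)z_l+\mathcal N_l,\qquad\mathcal N_l=\varepsilon^4(b+o(1))z_l^2. \tag{4.8}
$$
In steps (1) and (2) we omit the index $l$. Formulas (3.2) and (4.6) give
$$
-\int_Z\varphi^Vh=\omega c-\int_Z\varphi^V\mathcal N.
$$

At points of $Z'$ where $|\varphi^V|\ge\omega^2$, the reference control is $\operatorname{sgn}\varphi^V$. Since $|\mathcal E(y)|\le1$, we have $-\varphi^Vh=|\varphi^V||h|$ there.

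The integral of $|\varphi^V|$ over the rest of $Z$ is $o(\omega)$. Indeed, the remaining part of $Z'$ contributes $O(\omega^2R)$, and the boundary layer contributes $O(\varepsilon^5)$ by (3.3). The set $\{|\eta|>R\}$ contributes at most $Ce^{-\gamma R}\|e^{\gamma|\eta|}\varphi^V\|_{L^2(|\eta|>R)}$, which is $o(\omega)$ by (4.5). Therefore
$$
\int_Z|\varphi^V||h|\,d\xi=\omega c-\int_Z\varphi^V\mathcal N\,d\xi+o(\omega). \tag{4.9}
$$
In particular, the left-hand side is $O(\varepsilon^4)$.

(2) By (4.9), (4.5) and (4.2),
$$
\int_{|\eta|<\vartheta R}|\varphi||h|e^{(\gamma+3)|\eta|}\le C\varepsilon^4e^{(\gamma+3)\vartheta R}+C\varepsilon^2e^{3R}=o(\tau^6).
$$
Hölder's inequality and (3.6) now yield
$$
\int_{|\eta|<\vartheta R}h^2\le C\int_{|\eta|<\vartheta R}|h|^{1/3}\le C\Big(\int_{|\eta|<\vartheta R}|\varphi||h|e^{(\gamma+3)|\eta|}\Big)^{1/3}=o(\tau^2).
$$
The set $\{|\eta|>\vartheta R\}$ contributes $O(e^{-\kappa\vartheta R})=o(\tau)$ to $\|h\|_{\mathbf L_\kappa}$. So $\|h\|_{\mathbf L_\kappa}=o(\tau)$, and (4.8) gives $\|\Delta z\|_{\mathbf L_\kappa}=o(\tau)$ in each cell.

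(3) By Lemma 3.1, $z_l$ differs by $o(\tau)$ in $\mathbf H_\kappa$ from a combination of $\psi_i\sinh\kappa_i\eta$ and $\psi_i\cosh\kappa_i\eta$, $i\le d$. The coefficients of the even terms are $o(\tau)$, because $z_l$ vanishes on $X_0\times\{0\}$. Hence
$$
\|z_l-\tau\zeta_{t^l}\|_{\mathbf H_\kappa}=o(\tau)\quad\text{for some }t^l\in\mathbb R^d.
$$
Since $z$ is $C^1$ across the common face of $Z_l$ and $Z_{l+1}$, we have $\partial_{s_1}(z_l+z_{l+1})=0$ on the corresponding face of $Z$. The trace of $\partial_{s_1}\zeta_t$ on the part $|\eta|<1$ of that face determines $t$. Thus $t^{l+1}=-t^l+o(1)$.

The condition $z(\xi^*)=\tau$ gives $\operatorname{dist}(t^1,\Pi)=o(1)$, so $t(y)=t^1+o(1)$. With (3.1), this proves the expansion in (4.7).

(4) Insert this expansion in (4.9) and divide by $\omega=\varepsilon^4\tau^2$. We obtain
$$
0\le q_l(t(y))+o(1)\big(1+|t(y)|^2\big).
$$
The case $l=1$ shows that $t(y)$ is bounded, and the inequalities in (4.7) follow. □

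The converse holds when the inequalities are strict.

**Proposition 4.2.** *Let $\lambda>0$, and let $\Sigma\subset\mathbb R^L\times\Pi$ be a compact set of pairs $(c,t)$ such that*
$$
Q_l(t)+c_l>\lambda\int_Z|\varphi_l|e^{2\kappa|\eta|}d\xi\qquad(1\le l\le L). \tag{4.10}
$$
*For large $R$ there are states $y_{c,t}\in Y_c$, $(c,t)\in\Sigma$, whose controls depend continuously on $(c,t)$ in $L^\infty(\Omega)$ and satisfy*
$$
|\mathcal E(y_{c,t})|\le\begin{cases}1-\frac12\lambda\omega e^{2\kappa|\eta|}&\text{in }\bigcup_l\varepsilon Z_l',\\1-c_0&\text{elsewhere.}\end{cases} \tag{4.11}
$$
*Uniformly on $\Sigma$, we have $t(y_{c,t})=t+o(1)$ and $\mathcal E(y_{c,t})\to u^*$ in $L^2(\Omega)$.*

*Proof.* In steps (1) and (2) we work in one cell and omit the index $l$.

(1) *The second order term.* Let $\omega\sigma\in\mathbb R^X$ be the vector of values prescribed on $X\times\{0\}$ by (4.6), so that $\mu\cdot\sigma=-c$. Put
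$$
w^\circ=\mathcal G_{\gamma_1}^V\big(-\lambda Se^{2\kappa|\eta|}-b\zeta_t^2\big).
$$
It converges in $\mathbf H_{\gamma_1}$, uniformly on $\Sigma$, to the function $w^\infty$ obtained by replacing $V$ by $0$ and $S$ by $\operatorname{sgn}\varphi$. By (3.2) and (4.10), the vector $r=\sigma-w^\infty(\cdot,0)|_X$ satisfies
$$
\mu\cdot r=-c-Q(t)+\lambda\int_Z|\varphi|e^{2\kappa|\eta|}<0.
$$

Consider the convex cone of the vectors $\big(-\int_ZG_a\,g\operatorname{sgn}\varphi\big)_{a\in X}$, where $g\ge0$ is bounded and has bounded support. By (3.7), its polar cone is $\mathbb R_+\mu$. Its closure is therefore the half-space $\{\mu\cdot r\le0\}$, and by convexity it contains the open half-space.

The vectors $r$ above form a compact subset of this open half-space. Normalize them by $\mu\cdot r=-1$ and enclose them in the interior of a simplex of that hyperplane. The vertices form a basis of $\mathbb R^X$ in which all the $r$ have positive coordinates, and they are generated by functions $g_1,\dots,g_{|X|}\ge0$.

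Hence, for large $R$, there are positive bounded coefficients $\theta_i$, continuous in $(c,t)$, such that
$$
w=w^\circ-\sum_i\theta_i\,\mathcal G_0^V(Sg_i)
$$
satisfies $w(\cdot,0)|_X=\sigma$. Moreover,
$$
(-\Delta+V)w=-Sg-b\zeta_t^2,\qquad\lambda e^{2\kappa|\eta|}\le g:=\lambda e^{2\kappa|\eta|}+\sum_i\theta_ig_i\le Ce^{2\kappa|\eta|}. \tag{4.12}
$$
By (3.1), $|w|+|\nabla w|+|\Delta w|\le Ce^{\gamma_1|\eta|}$.

(2) *The first order term.* Let $\tilde\zeta_t=\sum_{i\le d}t_i\psi_i\sinh\big((\kappa_i^2+V_0)^{1/2}\eta\big)$. It solves $(-\Delta+V_0)\tilde\zeta_t=0$ in $\mathbb R^n$, has the symmetries of $\zeta_t$, and equals $\zeta_t+o(1)e^{\kappa|\eta|}$. On $\mathcal B$, its derivatives of order at most two are $O(e^{\kappa_dR})=o(1/\tau)$.

Put $k=-\mathcal G_0^V((V-V_0)\tilde\zeta_t)$, so that $(-\Delta+V)(\tilde\zeta_t+k)=0$. Since $V$ is even, $k$ is odd and vanishes at $\eta=0$. By (4.5) and (3.1),
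$$
\tau(|k|+|\nabla k|+|\Delta k|)\le C\varepsilon^3R .
$$

(3) *Gluing.* For a number $\varrho$ near $1$ let $v_l=(-1)^{l-1}\varrho\tau k_l+\omega w_l$. It vanishes on $\partial Z$, and by (4.2)
$$
|v_l|+|\nabla v_l|+|\Delta v_l|\le C\varepsilon^3R\qquad(|\eta|\le R+1).
$$
Choose $\chi_1\in C_c^\infty(\mathcal B)$, with uniformly bounded first and second derivatives, equal to one on $\bigcup_lZ_l\cap\{|\eta|\le R\}$. Choose $\chi_2\in C_c^\infty(D)$, equal to one where $\operatorname{dist}(s,\partial D)\ge\varepsilon^{5/2}$, with $|\nabla^i\chi_2|\le C\varepsilon^{-5i/2}$ for $i\le2$. Define
$$
z=\chi_1\Big(\varrho\tau\tilde\zeta_t+\sum_l\mathbf 1_{Z_l}\,(\chi_2v_l)\circ\Theta_l^{-1}\Big),\qquad y_{c,t}(x)=\bar y(x)+\varepsilon^2z(x/\varepsilon).
$$
The condition $z(\xi^*)=\tau$ is a linear equation for $\varrho$. Its solution is continuous in $(c,t)$ and equals $1+o(1)$. All the conditions (4.6) then hold. Since $\varepsilon^3R=o(\tau)$, we have $z=\tau(\zeta_t+o(1)e^{\kappa|\eta|})$ in the cells for $|\eta|\le R$, and so $t(y_{c,t})=t+o(1)$.

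In the boundary layer $|v_l|\le C\varepsilon^{5/2}\varepsilon^3R$, so $|\Delta(\chi_2v_l)|\le C\varepsilon^{1/2}R$. Therefore $z$ and $\Delta z$ tend to zero uniformly. With Lemma 4.1 and (4.1), this gives the second line of (4.11) and the convergence of the controls.

On $Z_l'$ both cutoffs equal one, and in (4.8) we have $\mathcal N_l=\omega b\zeta_t^2+o(\omega)e^{2\kappa|\eta|}$. By (4.12), the control there is
$$
S_l(1-\omega g)+o(\omega)e^{2\kappa|\eta|}.
$$
Since $0\le\omega g\le1$ for $|\eta|<R$, the first line of (4.11) follows. □

## 5. The topology of the feasible set

We first show that the available inequalities describe every finite homotopy type. Let $K$ be a nonempty finite simplicial complex. For large $d$ it embeds in $\Pi\cong\mathbb R^{d-1}$, and it has a compact neighborhood $M\subset\Pi$ with smooth boundary that is homotopy equivalent to it.

With this $d$, let $\mathcal Q$ be the space of the forms $-b\int\varphi\zeta_t^2$, $\varphi\in\mathcal P(X)$. By Lemmas 3.3 and 3.4, it contains all $W_g$, and the forms given by rigid potentials are dense in it.

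**Lemma 5.1.** *There are polynomials $q_1,\dots,q_L$ as in (4.3), with rigid potentials and with $Q_1$ negative definite on $\Pi_0$, such that*
$$
T=\{t\in\Pi:q_l(t)\ge0,\ 1\le l\le L\}
$$
*is homotopy equivalent to $K$. Moreover, there is a smooth compactly supported vector field $v$ on $\Pi$ with $v\cdot\nabla q_l>0$ on $T\cap\{q_l=0\}$ for every $l$.*

*Proof.* All gradients are taken in $\Pi$. Write $M=\{H\ge0\}$, where $H$ is smooth, $\nabla H\ne0$ on $\{H=0\}$, and $H+1$ has compact support. Choose $Q_1$ close to $-W_g$ for some $g\in\Pi$. Take $c_1$ so large that the ellipsoid $B_1=\{q_1\ge0\}$ contains the support of $H+1$ in its interior.

Let $p\in B_1$, and let $A_p$ be the symmetric matrix of $W_p$. Differentiating $A_pp=0$ in a direction $e\in\Pi_0$ gives $\dot Ap=-A_pe$. The form with matrix $\dot A$ belongs to $\mathcal Q$ and vanishes at $p$, and its differential there is $-2A_pe$. Since $W_p$ is definite on $\Pi_0$, we can choose $e$ so that this form, say $P_p$, satisfies $\nabla P_p(p)=\nabla H(p)$. The forms $P_p$ are bounded for $p\in B_1$.

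For a large constant $C_1$, the polynomials $q_p=H(p)+P_p+C_1W_p$ therefore satisfy, on $B_1$,
$$
|t-p|^2\le q_p(t)-H(t)\le C|t-p|^2,\qquad|\nabla q_p(t)-\nabla H(t)|\le C|t-p|.
$$
Let $p_2,\dots,p_L$ be a $\delta$-net of $B_1$. For $l\ge2$ choose $q_l$, with a rigid potential, within $\delta^2$ of $q_{p_l}+\delta^2$ in $C^1(B_1)$.

Then $M\subset T$. Using the nearest net point, we also get $H\ge-C\delta^2$ on $T$. In particular $q_1>0$ on $T$ for small $\delta$.

If $t\in T$ and $q_l(t)=0$, then $|t-p_l|^2\le-H(t)\le C\delta^2$. So $t$ is close to $\partial M$ and $|\nabla q_l(t)-\nabla H(t)|\le C\delta$. For small $\delta$, the field $v=\nabla H$ thus has the required property. Its forward flow preserves $T$ and, stopped on reaching $M$, deformation retracts $T$ onto $M$. □

The passage to finitely many points is a compactness argument, made for fixed $R$.

**Lemma 5.2.** *Let $\mathcal C\subset\mathbb R^L$ be compact, and let $\mathcal O$ be a relatively open subset of $\mathcal C\times Y$ containing all pairs $(c,y)$ with $y\in Y_c$. There are $x_1,\dots,x_m\in E$ such that every $(c,y)\in\mathcal C\times Y$ satisfying (4.6) at these points belongs to $\mathcal O$.*

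*Proof.* For each $x\in E$, the pairs that violate the constraint at $x$ form an open set. These sets cover the compact set $(\mathcal C\times Y)\setminus\mathcal O$. □

*Proof of Theorem 2.2.* By (A2) there is a control $u^*$ as in Section 4.1. Take $q_l$, $T$ and $v$ from Lemma 5.1, which fixes $c$. Let $C_f=\sup_I|f''|$.

(1) Put $\Phi_\theta(t)=t+\theta v(t)$. By Lemma 5.1 and compactness, there is $c'>0$ with $q_l(\Phi_\theta(t))\ge c'\theta$ for all $l$, all $t\in T$ and all small $\theta\ge0$. For small $\theta>0$, Proposition 4.2 therefore applies to $\{c\}\times\Phi_\theta(T)$ with $\lambda=c''\theta$, where $c''>0$ does not depend on $\theta$. Define
$$
\iota(t)=y_{c,\Phi_\theta(t)}\quad(t\in T),\qquad\rho(y)=\Phi_\theta(t(y)).
$$
Let $\mathcal O$ be the relatively open set of those $y\in Y$ for which $\rho(y)$ lies in the interior of $T$ and $\hat y:=\iota(\rho(y))$ satisfies
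$$
\big\|\,|\mathcal E(\hat y)|+C_f|y-\hat y|^2\big\|_\infty<1. \tag{5.1}
$$

We claim that $Y_c\subset\mathcal O$ if $\theta$ is small and then $R$ is large. Let $y\in Y_c$. By Proposition 4.1, $\operatorname{dist}(t(y),T)=o(1)$, so $\rho(y)$ is interior to $T$. Also $|t(\hat y)-t(y)|\le C\theta+o(1)$. Applying (4.7) to $y$ and $\hat y$ gives
$$
|y-\hat y|^2\le\big(C\theta^2+o(1)\big)\,\omega e^{2\kappa|\eta|}\quad\text{in }\textstyle\bigcup_l\varepsilon Z_l',
$$
with $C$ independent of $\theta$. Elsewhere $|y-\hat y|^2\le C\varepsilon^4$. Since $\lambda=c''\theta$, (5.1) follows from (4.11) once $C_fC\theta^2<c''\theta/4$ and $R$ is large.

Moreover, $\rho\circ\iota=\Phi_\theta\circ\Phi_\theta+o(1)$, and $\Phi_\theta(\Phi_\theta(T))$ is a compact subset of the interior of $T$. So for large $R$ the map $\rho\circ\iota:T\to T$ is homotopic to $\Phi_\theta\circ\Phi_\theta$, and hence to the identity.

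We fix $\theta$ and $R$. We choose the points $x_j$ by Lemma 5.2 with $\mathcal C=\{c\}$, and the levels $\sigma_j$ by (4.6). All feasible states lie in $\mathcal O$, and all the states $\iota(t)$ are feasible.

(2) Let $u\in\mathcal F$, $y=y_u$, and $y_r=(1-r)y+r\hat y$ for $0\le r\le1$. Then
$$
\mathcal E(y_r)=(1-r)u+r\mathcal E(\hat y)+\big[f(y_r)-(1-r)f(y)-rf(\hat y)\big].
$$
The bracket is at most $rC_f|y-\hat y|^2$ in absolute value. By (5.1), $|\mathcal E(y_r)|\le1$. The point constraints are affine in the state, so $\mathcal E(y_r)\in\mathcal F$.

The same formula shows that $(r,u)\mapsto\mathcal E(y_r)$ is continuous for each of the topologies in the theorem. Indeed, all terms but the first depend continuously, in $L^\infty(\Omega)$, on $r$ and $y\in C(\bar\Omega)$. Thus $u\mapsto\rho(y_u)$ and $t\mapsto\mathcal E(\iota(t))$ are mutually inverse homotopy equivalences between $\mathcal F$ and $T$.

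(3) With the same notation, let $u'=u+(-\Delta+f'(y))(\hat y-y)$. Then $z_{u'-u}=\hat y-y$ vanishes at the points $x_j$. Furthermore,
$$
u'=\mathcal E(\hat y)-\big[f(\hat y)-f(y)-f'(y)(\hat y-y)\big]
$$
is strictly admissible by (5.1). This proves (2.2).

(4) Let $(x_j',\sigma_j')$ be close to $(x_j,\sigma_j)$. Since $Y$ is compact, the new feasible states lie in a fixed compact subset of $\mathcal O$, on which (5.1) holds with a uniform margin. Take functions $\chi_j\in C_c^\infty(\Omega)$ with disjoint supports, equal to one near $x_j$, and replace $\iota(t)$ by
$$
\iota(t)+\sum_j\big(\sigma_j'-\iota(t)(x_j')\big)\chi_j. \tag{5.2}
$$
This restores the constraints, and changes the states and controls by a uniformly small amount. So (5.1) and the homotopy between $\rho\circ\iota$ and the identity persist, and steps (2) and (3) apply unchanged. □

**Corollary 5.1.** *Assume (A1) and (A2), and let $K$ be a nonempty finite simplicial complex. There are $y_a,y_b\in C^\infty(\bar\Omega)$, with $y_a<y_b$ in $\bar\Omega$ and $y_a<0<y_b$ on $\Gamma$, such that $\{u\in U_{ad}:y_a\le y_u\le y_b\text{ in }\bar\Omega\}$ is homotopy equivalent to $K$. The linearized Slater condition holds at each of its elements.*

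*Proof.* For small $\delta>0$, choose smooth functions $y_a$ and $y_b$ within $\delta$ of $\min_{t\in T}\iota(t)-2\delta$ and $\max_{t\in T}\iota(t)+2\delta$. A feasible state satisfies $|y(x_j)-\sigma_j|\le3\delta$, so by compactness it lies in $\mathcal O$. The state constraint is convex, so step (2) above applies. In step (3), $y+z_{u'-u}=\hat y$ lies strictly between $y_a$ and $y_b$. □

## 6. Local solutions that are far from optimal

We split the feasible set into two parts and move one level until one part is about to disappear. At that moment the unique continuation argument of Casas [2, Theorem 3.1] forces all the controls in this part to be bang-bang.

We need unique continuation in the following form: a solution of $\Delta\varphi=V\varphi$ in a connected open set, with $V$ bounded, vanishes identically if it vanishes on a set of positive measure. Indeed, such a solution has a zero of infinite order [6], and strong unique continuation applies [8]. The case $n=2$ follows by adding a variable.

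*Proof of Theorem 2.3.* In the original variables, put
$$
\tilde J(u)=J(u)+\frac N2\int_\Omega(\beta-u)(u-\alpha)\,dx .
$$
The terms in $u^2$ cancel, so $\tilde J$ is weakly continuous on $U_{ad}$. Equivalently, it is a continuous function of $y_u\in Y$. It coincides with $J$ on bang-bang controls.

Since $J$ and $\tilde J$ are continuous in $L^2(\Omega)$, we may assume (4.1), and we use the normalization of Section 4. Choose $\delta'>0$ so that $\|y_u-y^*\|_\infty<\delta'$ implies that $\tilde J(u)>\tilde J(u^*)-\delta$ and that $u$ is neither of the constants $\alpha$, $\beta$.

(1) Take $d=2$, and identify the line $\Pi$ with $\mathbb R$. For $g\in\Pi$, the restriction of $W_g$ to $\Pi$ is a positive multiple of $(t-g)^2$. By Lemmas 3.3 and 3.4, there are rigid potentials whose forms $Q_1$ and $Q_2$ are, on $\Pi$, as close as we like to the polynomials $-(t+1)^2$ and $t^2$.

Let $c=(\theta,-\frac14)$ with $1\le\theta\le5$. Both $q_1$ and $q_2$ are positive at $t=-1$ for all $\theta$, and at $t=1$ for $\theta=5$. For large $R$, Proposition 4.2 provides

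- for every $\theta$, a state in $Y_c$ with a strictly admissible control of cost below $J(u^*)+\delta$;
- for $\theta=5$, a state in $Y_c$ with $t(y)>0$.

By Proposition 4.1, for large $R$ every $y\in Y_c$ satisfies
$$
t(y)\ne0,\qquad\|y-y^*\|_\infty<\delta',\qquad t(y)<0\ \text{ if }\theta=1. \tag{6.1}
$$
These conditions define an open subset of $[1,5]\times Y$. Fix $R$, and choose the points $x_j$ by Lemma 5.2. We obtain feasible sets $\mathcal F_\theta$, with levels depending affinely on $\theta$, all of whose states satisfy (6.1).

(2) The set $U^+=\{u\in U_{ad}:t(y_u)\ge0\}$ is weakly compact. So there is a least $\theta^*$ with $\mathcal F_{\theta^*}\cap U^+\ne\emptyset$, and $\theta^*>1$ by (6.1).

We claim that every $u\in\mathcal F_{\theta^*}\cap U^+$ is bang-bang. Otherwise $u$ stays a positive distance from the bounds on a set $A$ of positive measure. The map $L^\infty(A)\ni h\mapsto(z_h(x_j))_j$ is then onto $\mathbb R^m$. If it were not, a nontrivial combination of the Green functions of $-\Delta+f'(y_u)$ with poles $x_j$ would vanish on $A$. By unique continuation it would vanish in $\Omega\setminus\{x_1,\dots,x_m\}$, which is impossible.

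By the inverse function theorem, for $\theta$ slightly below $\theta^*$ the set $\mathcal F_\theta$ contains a control close to $u$ in $L^\infty(\Omega)$. This control belongs to $U^+$, because $t(y_u)>0$. That contradicts the choice of $\theta^*$.

(3) To obtain a solution with multipliers we use a quadratic penalty, as in [10]. Let $\sigma_j^*$ be the levels of $\mathcal F_{\theta^*}$, and let $u_k$ minimize
$$
J(u)+k\sum_j|y_u(x_j)-\sigma_j^*|^2\quad\text{over }U^+.
$$
A subsequence converges weakly to some $\hat u\in\mathcal F_{\theta^*}\cap U^+$. Since $|u_k|\le1=|\hat u|$, the convergence is strong in $L^2(\Omega)$. Therefore
$$
J(u_k)\to J(\hat u)=\tilde J(\hat u)>\tilde J(u^*)-\delta .
$$

For large $k$ put $\bar u=u_k$ and $\sigma_j=y_{u_k}(x_j)$. Then the second inequality in (2.5) holds. Since $t(y_{\bar u})>0$, the control $\bar u$ is a local minimizer of the penalized functional on all of $U_{ad}$. Hence (2.3) holds with $\bar\lambda_j=2k(\sigma_j-\sigma_j^*)$.

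The penalty is constant on the feasible set defined by the levels $\sigma_j$, so $\bar u$ is a local solution of (P). By the choice of $\delta'$, Theorem 2.1 applies. It gives the Lipschitz continuity, the uniqueness of the multiplier and (2.4).

Adding $\frac c2\|y_u-y_{\bar u}\|_{L^2}^2$ to the cost changes neither (2.3) nor the critical cone. It adds $c\|z_h\|_{L^2}^2$ to the left-hand side of (2.4), which is positive for $h\ne0$.

Finally, $\mathcal F_{\theta^*}$ contains a strictly admissible control of cost below $J(u^*)+\delta$, and $\sigma_j\to\sigma_j^*$ as $k\to\infty$. For large $k$, correcting its state as in (5.2) gives the control $u_0$. □
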